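# An exact V-cycle of linear cost for banded positive definite matrices in multilevel algebras

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider positive definite $d$-level circulant, tau and Hartley matrices of order $N$ on dyadic grids. They are generated by a trigonometric polynomial $f$, possibly with a rank-one Strang correction, and the partial degrees of $f$ are at most $w$, which is less than half the grid side. Aricò and Donatelli proved that, when $f$ has one zero of a prescribed form, a V-cycle of cost $O(N)$ reduces the error by a factor $\mathrm{const}(f)<1$.

With different projectors and smoothers we obtain a Galerkin V-cycle whose factor is $0$. Its cost, setup included, is at most $C(d)\,N\log 2w$. Positive definiteness of the matrix is the only restriction on the zeros of $f$, and the constant is independent of $f$. In floating point arithmetic the relative error is at most the unit roundoff times a polynomial in $w$, $\log N$ and the condition number. The construction uses fast rectangular matrix multiplication, so the result is asymptotic.

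**Key words** Matrix algebra – multilevel matrices – algebraic multigrid – Schur complement – arithmetic complexity

**Mathematics Subject Classification:** 65N55, 65F05, 65Y20

## 1 Introduction

The design of multigrid methods from the generating function of a structured matrix goes back to Fiorentino and Serra [9]. Optimality of the V-cycle was established for one-level algebras in [2], and for multilevel circulant, tau and Hartley matrices by Aricò and Donatelli [1, Theorem 2]. Their theorem concerns polynomials

$$f(x)=\sum_{r=1}^d(1-\cos x_r)^q\,\psi^{(r)}(x),\qquad \psi^{(r)}(0)>0, \tag{1}$$

that are positive away from the origin. It provides a V-cycle that costs $O(N)$ operations and whose iteration matrix satisfies $\|AMG_0\|_A\le\mathrm{const}(f)<1$. Later work relaxed the conditions on the projectors [8,16] and treated another algebra [19] and matrix-valued symbols [6].

These results require isolated zeros, and their constants depend on $f$. They also give the cost $O(N\log(1/\eta))$ for a tolerance $\eta$. When $\eta$ is a negative power of $N$, this is no better than the $O(N\log N)$ cost of an exact solution by fast transforms.

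In this paper we remove the three limitations, for the algebras and grid sizes of [1]. Let the matrix be positive definite, with or without a rank-one Strang correction, and let $f$ have partial degrees at most $w$, less than half the grid side. We construct a Galerkin V-cycle such that:

1. $AMG_0=0$, so that one cycle returns the exact solution, whatever the zero set of $f$;
2. setup and cycle together cost at most $C(d)\,N\log 2w$ operations, which is the order of one matrix-vector product by sectioned FFT convolution;
3. the relative rounding error is at most $(2w\kappa\log_2N)^{C(d)}$ times the unit roundoff, where $\kappa$ is the condition number, as long as this product is at most one.

For fixed $f$ the cost is $O(N)$. The same bounds hold for solving nonsingular indefinite or complex systems in these algebras (Corollary 1). In exchange, the projectors depend on the matrix, the smoother is a block relaxation instead of Richardson's method, and the coarse matrices leave the scalar algebra.

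The closest exact methods are the fast solvers for separable elliptic equations. Hockney's FACR method [13] can be tuned to $O(N\log\log N)$ operations [18]. The marching method of Bank and Rose [3] reaches $O(N)$ for two-dimensional problems of five-point type. Its rounding errors grow exponentially with the length of the march, and shorter marches require more operations [4]. Rank-structured dissection solvers such as [11] are approximate, and their cost depends on the tolerance. We know of no earlier method with properties 1–3 for general stencils.

Several ingredients are classical:

- the interpretation of elimination as multigrid [17];
- nested dissection [10], also combined with fast matrix products [14];
- the FACR principle of reducing a system until transforms become cheap;
- the capacitance matrix [7].

Batched elimination of subdomains is used in implementations such as [20]. The complexity bound for batches that we need is due to Lotti and Romani [15].

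The specific point of our construction is the sequence of grids. We first reduce to a thin skeleton made of $d$ families of parallel layers, and then remove the families one at a time. Each removal makes a transform available in one more direction. This avoids the large dense separators of nested dissection, and the remaining small dense matrices act on many vectors at once.

The matrices are introduced in §2 and the exact cycle in §3. The grids and the computational tools are given in §4. The cost is bounded in §5, which ends with the main theorem and its consequences. Rounding errors are treated in §6, and §7 concludes. The lemmas are proved in the Appendix.

## 2 Multilevel algebra matrices

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $d$, and $C$ may change from line to line. Unmarked norms are Euclidean or spectral. We count complex arithmetic operations, conjugations and square roots of positive numbers. Roots of unity are available as constants.

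Let $M=2^t$. The one-level index set $\mathcal I$, the sampling points $x_l$ and the unitary transform $Q$ are as follows, with $k,l\in\mathcal I$.

| Algebra $\mathcal A$ | $\mathcal I$ | $x_l$ | $Q$ |
|---|---|---|---|
| Circulant $\mathcal C$ | $0,\dots,M-1$ | $2\pi l/M$ | $F=M^{-1/2}[e^{-\mathrm ikx_l}]$ |
| Hartley $\mathcal H$ | $0,\dots,M-1$ | $2\pi l/M$ | $\mathrm{Re}\,F+\mathrm{Im}\,F$ |
| Tau $\tau$ | $1,\dots,M-1$ | $\pi l/M$ | $(2/M)^{1/2}[\sin kx_l]$ |

Put $N=|\mathcal I|^d$ and consider

$$f(x)=\sum_{\|h\|_\infty\le w}a_he^{\mathrm i\langle h,x\rangle},\qquad 1\le w<M/2,\qquad g=2w+1. \tag{2}$$

In the tau case $f$ is assumed even in each variable. The matrix $\mathcal A(f)$ has the columns of $Q^{\otimes d}$ as eigenvectors, and the values of $f$ on the product sampling grid as eigenvalues.

**Definition 1** A matrix $A$ is *admissible* if, for a real-valued $f$ as in (2), one of the following holds.

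(i) $f$ is positive at all sampling points and $A=\mathcal A(f)$.

(ii) $f$ vanishes at one sampling point $x^*$ and is positive at the others, and $A=\mathcal A(f)+\mu uu^H$. Here $\mu>0$ and $u$ is the column of $Q^{\otimes d}$ belonging to $x^*$.

Case (ii) is the Strang correction. The input consists of the coefficients $a_h$, the right-hand side and, in case (ii), $x^*$ and $\mu$. After scaling by a power of two we assume $1\le\max|a_h|\le2$. We write

$$\kappa=\|A\|\,\|A^{-1}\|,\qquad \Theta=2w\kappa\log_2N .$$

For $\mathcal A\in\{\mathcal C,\tau\}$ we have

$$\mathcal A(f)=\sum_h a_h\,Y_{h_1}\otimes\cdots\otimes Y_{h_d},$$

where $Y_h$ is the one-level matrix $\mathcal C(e^{\mathrm ihx})$ or $\tau(\cos hx)$. The former is a cyclic shift. The latter is the mean of the shifts by $\pm h$, acting on odd sequences of period $2M$. Two properties follow.

**(P1)** The entry $(Y_h)_{kl}$ vanishes if the distance of $k$ and $l$ modulo $M$ exceeds $w$. For $w<k<M-w$ it depends only on $k-l$ and vanishes for $|k-l|>w$. If all coordinates of $k\in\mathcal I^d$ lie in $(w,M-w)$, then $\mathcal A(f)_{kl}=a_{k-l}$.

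**(P2)** Conjugation by the *partial transform* $I^{\otimes j}\otimes Q^{\otimes(d-j)}$ turns $\mathcal A(f)$ into the direct sum of the $j$-level matrices $A(\xi)=\mathcal A(f(\cdot,\xi))$. Here $\xi$ runs over the sampling grid of the last $d-j$ variables.

A change of basis disposes of the Hartley case and confines the Strang correction to one hyperplane.

**Lemma 1** *For every admissible $A$ there is an invertible $V$, a product of at most $d+1$ factors that are sparse or are rank-one updates of the identity, such that*

$$A_0:=V^HAV=\mathcal A(f)+vv^H,\qquad \mathcal A\in\{\mathcal C,\tau\}. \tag{3}$$

*In case (i), $v=0$. In case (ii), $v=e_1\otimes u'$, where $e_1$ is the unit vector of index $1\in\mathcal I$ and $u'$ is a column of $Q^{\otimes(d-1)}$.*

*Products with $V$ and $V^H$ cost $O(N)$. The norms of $A^{\pm1}$, $V^{\pm1}$ and $A_0^{\pm1}$ are at most $\Theta^C$. In case (ii), also $N\le\Theta^C$.*

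## 3 Algebraic multigrid by reduction

We use the V-cycle of [1, §3] with no pre-smoothing and one post-smoothing step. Given full-rank restrictions $R_i$, put $A_{i+1}=R_iA_iR_i^H$ for $0\le i<m$. The procedure $\mathcal{AMG}(i,x,b)$ returns $A_m^{-1}b$ if $i=m$. Otherwise it performs these steps:

1. $y:=\mathcal{AMG}\big(i+1,\,0,\,R_i(b-A_ix)\big)$;
2. $x:=x+R_i^Hy$;
3. apply one smoothing step for $A_ix=b$ and return $x$.

Its iteration matrix on level $i$ is denoted by $AMG_i$.

Choose index sets $\mathcal I^d=\Omega_0\supset\Omega_1\supset\dots\supset\Omega_m$ and put $\Sigma_i=\Omega_i\setminus\Omega_{i+1}$. With respect to the splitting $(\Sigma_i,\Omega_{i+1})$, write

$$A_i=\begin{bmatrix}E_i&B_i\\B_i^H&*\end{bmatrix},\qquad R_i=\begin{bmatrix}-B_i^HE_i^{-1}&I\end{bmatrix},\qquad E_m=A_m. \tag{4}$$

The smoother is the block relaxation

$$x\mapsto x+(E_i^{-1}\oplus0)(b-A_ix).$$

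Let $D_i$ be the map on $\mathbb C^{\Omega_0}$ that subtracts $B_i^HE_i^{-1}y_{\Sigma_i}$ from $y_{\Omega_{i+1}}$ and leaves the other components of $y$ unchanged. The following facts are standard.

**Proposition 1** *With the choice (4):*

1. *$A_i$ is the Schur complement of $A_0$ on $\Omega_i$.*
2. *For $i<m$, $E_i^{-1}$ is obtained by inverting the principal submatrix of $A_0$ on $\Omega_0\setminus\Omega_{i+1}$ and restricting the inverse to $\Sigma_i$.*
3. *$AMG_0=0$, and the cycle started from zero applies the factorization*

$$A_0^{-1}=D_0^H\cdots D_{m-1}^H\,(E_0\oplus\cdots\oplus E_m)^{-1}\,D_{m-1}\cdots D_0. \tag{5}$$

*Proof* Multiplication shows that $R_iA_iR_i^H$ is the Schur complement of $E_i$ in $A_i$. Successive Schur complements compose, which gives 1. Hence $E_i$ is the Schur complement on $\Sigma_i$ of the principal submatrix named in 2, and the block inversion formula gives 2.

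For 3, assume $AMG_{i+1}=0$. The error $e$ after step 2 then satisfies $R_iA_ie=0$. Since $R_iA_i=[\,0\ \ A_{i+1}]$, this error is supported on $\Sigma_i$, and the smoother removes it. By induction $AMG_0=0$.

Started from zero, level $i$ passes $R_ib$ to the next level, receives $y$, and returns $\big(E_i^{-1}b_{\Sigma_i}-E_i^{-1}B_iy,\ y\big)$. This is (5). □

A cycle for $A_0$ is also a Galerkin cycle for $A$. One replaces $R_0$ by $R_0V^H$, and $E_0^{-1}\oplus0$ by $V(E_0^{-1}\oplus0)V^H$. The coarse matrices do not change, and the iteration matrix undergoes a similarity. From now on we therefore work with (3).

By (5), each level needs a bounded number of products with $E_i^{-1}$, $B_i$ and $B_i^H$. The task is to find sets $\Omega_i$ for which these products are cheap.

## 4 The cycle for matrix algebras

### 4.1 Algebraic structure

Let $\ell>g$ be a power of two dividing $M$. A one-dimensional *tile* of spacing $\ell$ consists of the integers in $(c\ell,(c+1)\ell)$, where $0\le c<M/\ell$. Its *core* consists of the integers in $(c\ell+w,(c+1)\ell-w)$. Tiles and cores in several dimensions are Cartesian products of these. By (P1), a core is coupled only to its own tile.

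Define

$$G(\ell)=\{k\in\mathcal I:\operatorname{dist}(k,\ell\mathbb Z)\le w\},\qquad 
\Gamma_j(\ell)=\{k\in\mathcal I^d: k_r\in G(\ell)\text{ for some }r\le j\}.$$

Thus $\Gamma_j(\ell)=\gamma\times\mathcal I^{d-j}$, where $\gamma$ is the complement in $\mathcal I^j$ of all $j$-dimensional cores.

Let $\ell_1$ be the least power of two with $\ell_1\ge g^{8d}$, and let $\ell_{i+1}=\ell_i^2$. Stop at the first term $\ell_*=\ell_p$ with $\ell_*\ge(\log_2N)^4$. Then

$$\ell_*\le\max\{2g^{8d},(\log_2N)^8\}. \tag{6}$$

The grids $\Omega_0,\dots,\Omega_m$, with $m=p+d-1$, are

$$\mathcal I^d\supset\Gamma_d(\ell_1)\supset\dots\supset\Gamma_d(\ell_*)\supset\Gamma_{d-1}(\ell_*)\supset\dots\supset\Gamma_1(\ell_*). \tag{7}$$

They will be used under condition (10) below, which ensures that all spacings divide $M$. For each spacing $\ell$ in (7),

$$g^d\le\ell^{1/8},\qquad |\Gamma_j(\ell)|\le dgM^d/\ell=O(N\ell^{-7/8}). \tag{8}$$

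The vector $v$ of (3) is supported in $\Omega_m$. We may therefore regard it as a vector on every grid, and the term $vv^H$ does not affect $E_i$ or $B_i$ for $i<m$.

**Proposition 2** *Let $\Omega_i=\Gamma_j(\ell)=\gamma\times\mathcal I^{d-j}$. The transform in the last $d-j$ directions turns $A_i-vv^H$ into $\bigoplus_\xi S(\xi)$, where*

$$S(\xi)=A(\xi)_{\gamma\gamma}-\sum_{T}X_T(\xi). \tag{9}$$

*The sum is over the $j$-dimensional tiles $T$, and $X_T(\xi)$ is supported on $(T\cap\gamma)\times(T\cap\gamma)$. For fixed $\xi$, all $X_T(\xi)$ are translates of one matrix $X(\xi)$. It has order at most $\ell^d$ and can be computed in $O(\ell^{3d})$ operations.*

*Proof* The partial transform preserves the splitting into $\Omega_i$ and its complement, so it commutes with forming the Schur complement. By (P2), $S(\xi)$ results from eliminating all cores from $A(\xi)$. The core blocks are positive definite, because they are principal submatrices of the transformed $A_0$.

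Distinct cores are uncoupled. A core $c$ with tile $T$ and rim $\partial=T\cap\gamma$ contributes

$$X_T(\xi)=A(\xi)_{c\partial}^H\,A(\xi)_{cc}^{-1}\,A(\xi)_{c\partial}.$$

By (P1) these factors are the same for all tiles. The coefficients of $f(\cdot,\xi)$ cost $O(g^d)$ operations, and dense elimination on one tile costs $O(\ell^{3d})$. □

### 4.2 Computational tools

Let $\omega(1,1,k)$ be the exponent of the bilinear complexity of multiplying an $a\times a$ matrix by an $a\times a^k$ matrix, as $a\to\infty$. Lotti and Romani [15] proved that

$$\lim_{k\to\infty}\big(\omega(1,1,k)-k\big)=1.$$

We use the following consequence. Its error bound is of the type established by Bini and Lotti [5].

**Lemma 2** *Let $\delta=1/(8d)$. There is an integer $K=K(d)\ge3$ such that an $s\times s$ matrix $X$ and an $s\times J$ matrix $Y$ can be multiplied in*

$$O(s^{1+\delta}J+s^K)$$

*operations. With unit roundoff $\epsilon$, the error in the Frobenius norm is $O(s^K\epsilon\|X\|\,\|Y\|_F)$.*

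Until the proof of Theorem 1 we assume

$$\ell_*^{\,dK+1}\le M. \tag{10}$$

By (6), this holds for every fixed $w$ once $M$ is large. It implies

$$M^{d-1}\ell_*^{\,dK}=O(N/\ell_*), \tag{11}$$

which will absorb the setup costs and the terms $s^K$ of Lemma 2.

The finest level is handled by short FFTs. It is the only level on which the factor $\log 2w$ appears.

**Lemma 3** *Under (10), a product with $\mathcal A(f)$, $B_0$, $B_0^H$ or $E_0^{-1}$ costs $O(N\log2w)$ operations, setup included.*

## 5 Proof of optimality

### 5.1 Cost of the transfers

**Proposition 3** *Assume (10). Let $1\le i<m$ and $\Omega_i=\Gamma_j(\ell)$. A product with $B_i$ or $B_i^H$ costs $O(N\ell^{-1/2})$ operations, setup included.*

*Proof* Both are submatrices of $A_i-vv^H$, so it suffices to multiply by this matrix. We use (9) and count operations per point of $\Omega_i$.

A transform is needed only if $j<d$. In that case $\ell=\ell_*$, and the transform and its inverse cost $O(\log N)=O(\ell^{1/4})$ per point.

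The sparse part $A(\xi)_{\gamma\gamma}$ costs $O(g^d)=O(\ell^{1/8})$ per point.

For the sum in (9), fix $\xi$. Arrange the restrictions of the vector to the disjoint sets $T\cap\gamma$ as the columns of a matrix, and multiply it by $X(\xi)$ using Lemma 2. This costs $O(\ell^{d\delta})=O(\ell^{1/8})$ per point, plus $O(\ell^{dK})$ for each $\xi$. The last term also covers the computation of $X(\xi)$.

There are at most $M^{d-1}$ values of $\xi$. The total is therefore

$$O\big(|\Omega_i|\,\ell^{1/4}+M^{d-1}\ell^{dK}\big),$$

and (8) and (11) finish the proof. □

### 5.2 Cost of the smoothers

**Proposition 4** *Assume (10). Let $1\le i\le m$ and $\Omega_i=\Gamma_j(\ell)$. A product with $E_i^{-1}$ costs $O(N\ell^{-1/2})$ operations, setup included.*

*Proof* There are three kinds of level.

*(a) The spacing is squared: $i<p$.* Here $\Omega_{i+1}=\Gamma_d(\ell^2)$. On its complement, $A_0$ is a direct sum of identical Toeplitz blocks, one for each core of spacing $\ell^2$. Since $\ell$ divides $\ell^2$, the set $\Sigma_i$ meets all these cores in the same pattern.

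By point 2 of Proposition 1, $E_i^{-1}$ is then a direct sum of copies of one matrix of order $s\le\ell^{2d}\le\ell_*^d$. We compute that matrix in $O(\ell_*^{3d})$ operations. Lemma 2 applies all the copies in

$$O\big(|\Omega_i|\,\ell^{2d\delta}+\ell_*^{dK}\big)$$

operations. As $2d\delta=1/4$, the claim follows from (8) and (11).

*(b) One family of layers is removed: $p\le i<m$.* Now $\ell=\ell_*$, $j\ge2$ and $\Omega_{i+1}=\Gamma_{j-1}(\ell)$. Hence

$$\Sigma_i=\bigcup_c\ c\times G(\ell)\times\mathcal I^{d-j},$$

where $c$ runs over the $J=(M/\ell)^{j-1}$ cores of dimension $j-1$. Transform in the last $d-j$ directions, at the cost found in Proposition 3. For each $\xi$ we must solve a system with the principal submatrix of $S(\xi)$ on $\bigcup_c c\times G(\ell)$.

Neither term of (9) couples different cores $c$. By (P1) and Proposition 2, the block on $c\times G(\ell)$ does not depend on $c$. We thus have $J$ systems with one matrix $Z(\xi)$, whose entries are read from (9).

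Split $G(\ell)$ into clusters numbered $n=0,\dots,M/\ell-1$. Cluster $n$ consists of the indices within distance $w$ of $n\ell$ modulo $M$. In direction $j$, the first term of (9) couples only indices of the same cluster, and each tile meets only two cyclically consecutive clusters.

Merge the clusters $n$ and $-n$ modulo $M/\ell$. Then $Z(\xi)$ becomes block tridiagonal, with at most $M/\ell$ diagonal blocks, each of order at most

$$s=2g\ell^{j-1}\le\ell^d.$$

Its Cholesky factor is block bidiagonal. We compute this factor and the inverses of its diagonal blocks in $O(s^3M/\ell)$ operations.

Forward and backward substitution consist of $O(M/\ell)$ products with matrices of order at most $s$. Each product is carried out for all $J$ systems together by Lemma 2, padding with zeros where needed. Summing over $\xi$ gives the cost

$$O\Big(M^{d-j}\,\frac M\ell\,\big(s^{1+\delta}J+s^K\big)\Big)
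=O\big(M^dg\,\ell^{-1+d\delta}+M^{d-j+1}\ell^{dK}\big).$$

The first term is $O(N\ell^{-3/4})$. Because $j\ge2$, the second is covered by (11).

*(c) The coarsest level: $i=m$, $j=1$.* Transform in the last $d-1$ directions. By Lemma 1, the term $vv^H$, if present, only adds $1$ to one diagonal entry of one $S(\xi)$.

Ordering the clusters as in (b), we obtain for each $\xi$ a positive definite block tridiagonal matrix $Z(\xi)$ with blocks of order at most $2g$. The matrices $X(\xi)$ cost $O(M^{d-1}\ell^{3d})$ in total, which is covered by (11). Ordinary Cholesky factorization and substitution cost

$$O\big(M^{d-1}(M/\ell)\,g^3\big)=O(N\ell^{-5/8}).\qquad\square$$

### 5.3 The main theorem

**Theorem 1 (exactness and optimality)** *Let $A$ be a $d$-level circulant, tau or Hartley matrix that is admissible in the sense of Definition 1. There is a Galerkin V-cycle for $A$, with one post-smoothing step on each level above the coarsest, such that*

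$$AMG_0=0.$$

*Its setup and execution take at most $C\,N\log2w$ operations, where $C$ depends only on $d$. If (10) holds, the cycle is given by (4) and (7). Otherwise it consists of the coarsest solve alone ($m=0$).*

*Proof* Suppose that (10) holds. Exactness follows from Proposition 1 and the change of basis described after it. The initial residual, the products with $V$ and $V^H$, and level $0$ cost $O(N\log2w)$ by Lemmas 1 and 3. By Propositions 3 and 4, all other levels together cost

$$O\Big(N\sum_{i=1}^p\ell_i^{-1/2}+dN\ell_*^{-1/2}\Big)=O(N),$$

since $\ell_{i+1}=\ell_i^2$.

If (10) fails, then (6) gives

$$M<(2g^{8d})^{dK+1}\qquad\text{or}\qquad M<(d\log_2M)^{8(dK+1)}.$$

In the second case $M$ is bounded in terms of $d$. In both cases $\log N=O(\log2w)$. We compute the eigenvalues and solve the system by fast transforms, in $O(N\log N)=O(N\log2w)$ operations. □

*Remark 1* Every symbol (1) gives an admissible matrix when $M>2w$. It falls under (i) for the tau algebra and under (ii) for the other two. Theorem 1 thus replaces the factor $\mathrm{const}(f)$ of [1] by zero, at the same order of cost. It also covers, whenever the matrix is admissible, symbols with several zeros, with arbitrary anisotropy, or with curves of zeros such as $(\cos x_1+\cos x_2-c)^2$. For $f=\sum_r(1-\cos x_r)^q$ the cost is $O(N\log 2q)$, uniformly in $q<M/2$.

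*Remark 2* Improving on the factor $\log2w$ would also improve on FFT convolution. Suppose that a straight-line program of length $S$ solves the system for all real symbols of degree at most $w$ near the constant $1$. Apply it to $1-\sigma f$ and differentiate each instruction at $\sigma=0$. The result computes $\mathcal A(f)b$ in $O(S)$ operations.

**Corollary 1** *Let $f$ in (2) have arbitrary complex coefficients, with $f$ even in each variable in the tau case. If $A=\mathcal A(f)$ is nonsingular, then $Ax=b$ can be solved exactly in $O(N\log2w)$ operations.*

*Proof* If $4w\ge M$, use fast transforms. Otherwise $A^HA=\mathcal A(|f|^2)$ is admissible, with degree bound $2w$. The coefficients of $|f|^2$ and the vector $A^Hb$ cost $O(N\log2w)$ by FFT convolution, as in the proof of Lemma 3. Apply Theorem 1 to the normal equations. □

## 6 Rounding errors

We use the standard floating point model with unit roundoff $\epsilon$ and without overflow or underflow [12]. All constants are correctly rounded, and the setup is performed in the same precision as the cycle.

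**Theorem 2** *There is $C=C(d)$ with the following property. Let $A$ be admissible and $\Theta^C\epsilon\le1$. The cycle of Theorem 1, started from zero and evaluated as in (5), returns $\hat x$ with*

$$\|\hat x-A^{-1}b\|\le\Theta^C\epsilon\,\|A^{-1}b\|,\qquad\Theta=2w\kappa\log_2N.$$

*The same bound holds for the matrices and the method of Corollary 1.*

*Proof* Call an implementation of a linear map $\Phi$ *accurate* if $\|\Phi\|\le\Theta^C$ and, whenever $\Theta^C\epsilon\le1$, its error on an input $y$ is at most $\Theta^C\epsilon\|y\|$. Accuracy is preserved by a bounded number of sums and compositions. It is also preserved by arbitrary direct sums with a common $C$.

Normalized FFTs have error $O(\epsilon\log N)$ [12, Ch. 24], so they are accurate, as are the sine and Hartley transforms computed from them. By (6), $\ell_*\le\Theta^C$. If (10) fails, then $N\le\Theta^C$, the eigenvalues are computed with error at most $\Theta^C\epsilon$, and the assertion follows. Assume (10) from now on.

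*Small matrices.* By Lemma 1 the spectrum of $A_0$ lies in $[\Theta^{-C},\Theta^C]$. The same is true of its principal submatrices and Schur complements, before or after a partial transform.

Consider the matrices $X(\xi)$, the blocks in part (a) of Proposition 4, and the capacitance inverse in the proof of Lemma 3. Each is formed by a bounded number of products and inversions of matrices of order at most $\ell_*^d$. Every inverted matrix is positive definite with spectrum in $[\Theta^{-C},\Theta^C]$. Ordinary products and Cholesky inversion therefore compute them with error at most $\Theta^C\epsilon$.

By Lemma 2, the batched products with these matrices are accurate. So are the sparse products, and the sectioned convolutions, whose sections have bounded overlap. The maps $V$ and $V^H$ are accurate too, because inner products of length $N$ occur only in case (ii), where $N\le\Theta^C$.

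*Block tridiagonal systems.* The matrix $Z=Z(\xi)$ has bandwidth $O(\ell_*^d)$, and its entries are known up to $\Theta^C\epsilon$. The inner products in its Cholesky factorization have length $O(\ell_*^d)$. The componentwise error analysis [12, Ch. 10] then shows that the factorization succeeds and that the computed factor $L$ satisfies

$$\|LL^H-Z\|\le\Theta^C\epsilon .$$

Hence $L$, its diagonal blocks, and the inverses of all these have norm at most $\Theta^C$.

Let $r_n$ and $\hat y_n$ be the blocks of the right-hand sides and of the computed result of forward substitution, taking all $J$ systems together. One substitution step gives

$$\|r_n-L_{n,n-1}\hat y_{n-1}-L_{nn}\hat y_n\|_F\le\Theta^C\epsilon\,\big(\|r_n\|_F+\|\hat y_{n-1}\|_F\big).$$

Summing squares over $n$ yields $\|r-L\hat y\|_F\le\Theta^C\epsilon(\|r\|_F+\|\hat y\|_F)$. Since $\|L^{-1}\|\le\Theta^C$, forward substitution is accurate, whatever the number of blocks. The same argument applies to backward substitution. Thus all $E_i^{-1}$, $D_i$ and $D_i^H$ are accurate, with a common constant.

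*Propagation through the levels.* Put $\Pi_i=D_{i-1}\cdots D_0$ and let $\kappa_0$ be the condition number of $A_0$. The eigenvalues of

$$\Pi_iA_0\Pi_i^H=E_0\oplus\dots\oplus E_{i-1}\oplus A_i$$

lie between the extreme eigenvalues of $A_0$. It follows that $\|\Pi_i^{\pm1}\|\le\kappa_0^{1/2}$. Every product of consecutive factors $D_i$ therefore has norm at most $\kappa_0$.

Let $\rho=\Theta^C\epsilon$ bound the error of one factor relative to its input. The error after $i$ factors is the sum of the local errors, each multiplied by a product of consecutive exact factors. Suppose $2m\kappa_0\rho\le1$. By induction on $i$, the vectors computed from an input $y$ have norm at most $2\kappa_0\|y\|$ and error at most $2m\kappa_0^2\rho\|y\|$.

Since $m,\kappa_0\le\Theta^C$, the downward sweep is accurate. The same argument applies to its adjoint, the upward sweep. By (5), $A^{-1}=VA_0^{-1}V^H$ is implemented accurately. The stated bound follows from $\|b\|\le\Theta^C\|A^{-1}b\|$.

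In Corollary 1, the coefficients of $|f|^2$ are computed with their symmetries enforced, and with error at most $\Theta^C\epsilon$. The product with $A^H$ is accurate, and $A^HA$ has condition number $\kappa^2$. These facts only change $C$. □

## 7 Conclusion

For positive definite circulant, tau and Hartley matrices of fixed bandwidth on dyadic grids, a V-cycle can be exact and still have linear cost. The symbol enters the operation count only through the logarithm of its degree, and rounding errors cost $O(\log(2w\kappa)+\log\log N)$ digits.

The constants inherited from Lemma 2 are large. We have not implemented the method and make no claim about its speed at practical sizes. The proof also does not extend to general multilevel Toeplitz matrices, because the last $d$ grids in (7) rely on the partial transforms of (P2).

## Appendix

### Proof of Lemma 1

Let $P$ be the permutation $k\mapsto-k$ modulo $M$, so that $\overline F=PF$. Then

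$$\mathrm{Re}\,F+\mathrm{Im}\,F=UF,\qquad U=\tfrac{1-\mathrm i}2I+\tfrac{1+\mathrm i}2P.$$

The matrix $U$ is unitary and has at most two nonzero entries in each row and column. Hence $U^{\otimes d}$, applied one direction at a time, converts a Hartley matrix into the circulant with the same eigenvalues. It remains to treat $\mathcal C$ and $\tau$.

By (P1), the row with all indices equal to $M/2$ contains every $a_h$. Thus $1\le\|\mathcal A(f)\|\le2g^d$. This norm is an eigenvalue of $A$, so the spectrum of $A$ lies in $[\kappa^{-1},2g^d\kappa]$. In case (i) take $V=I$.

In case (ii) write $u=u_1\otimes u'$ and put

$$v=e_1\otimes u',\qquad V=I-uu^H+\mu^{-1/2}uv^H.$$

Since $\mathcal A(f)u=0$ and $u^HV=\mu^{-1/2}v^H$, we obtain (3).

The number $v^Hu$ is the entry of index $1$ of $u_1$. Its modulus is $M^{-1/2}$ for circulants and at least $(2/M)^{1/2}\sin(\pi/M)$ for tau matrices. In both cases $|v^Hu|\ge M^{-3/2}$, and

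$$V^{-1}=I-\frac{u\,(v-\mu^{1/2}u)^H}{v^Hu}.$$

At a sampling point adjacent to $x^*$ in the first direction, the mean value theorem gives $0<f\le4\pi wg^d/M$. Therefore $M\le4\pi wg^d\kappa$, and $N\le\Theta^C$. As $\mu$ is an eigenvalue of $A$, the two formulas give $\|V^{\pm1}\|\le\Theta^C$. The bounds for $A_0^{\pm1}$ follow. □

### Proof of Lemma 2

By [15], choose an integer $k$ with $\omega(1,1,k)<k+1+\delta$. For some integer $a\ge2$ there is then a bilinear algorithm that multiplies an $a\times a$ matrix by an $a\times a^k$ matrix with at most $a^{k+1+\delta}$ multiplications. Fix this algorithm and apply it recursively to blocks. At depth $n$ its operation count satisfies

$$T_n\le a^{k+1+\delta}\,T_{n-1}+O(a^{(k+1)n}),$$

so $T_n=O(a^{(k+1+\delta)n})$.

Let $\sigma=a^n$ be the least power of $a$ with $\sigma\ge s$. Pad with zeros and divide the columns of $Y$ into $\lceil J/\sigma^k\rceil$ groups of $\sigma^k$ columns. The total cost is $O(s^{1+\delta}J+s^{k+1+\delta})$.

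Let $\beta_n\epsilon\|X\|_{\max}\|Y\|_{\max}$ bound the entrywise error at depth $n$. One recursion step forms a bounded number of fixed linear combinations before and after the recursive products. The entries of the exact products are $O(a^n\|X\|_{\max}\|Y\|_{\max})$. Hence

$$\beta_n\le C(\beta_{n-1}+a^n),$$

and $\beta_n=O(\sigma^C)$. Within one group, passing to the spectral and Frobenius norms costs another fixed power of $\sigma$. Sum the squared errors over the groups and take $K$ large enough. □

### Proof of Lemma 3

Write $\ell=\ell_1$, so that $\log\ell=O(\log2w)$.

A product with $\mathcal A(f)$ is a periodic convolution, after odd extension in the tau case. Divide the output into cubes of side $\ell$. Each depends on an input cube of side $\ell+2w\le2\ell$, and is computed by FFTs of side $2\ell$. The total cost is $O(N\log\ell)$. This also covers the submatrices $B_0$ and $B_0^H$.

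The matrix $E_0$ is a direct sum of $J=(M/\ell)^d$ copies of

$$T=[a_{k-l}]_{k,l\in c},\qquad c=\{w+1,\dots,\ell-w-1\}^d.$$

We embed $T$ in a positive definite matrix that is diagonalized by short FFTs.

For $\theta\in\{2\pi/M,\,4\pi/M\}$, let $\mathcal X_\theta=(\theta+\frac{2\pi}\ell\mathbb Z)^d$ modulo $2\pi$. By (10), $M/\ell\ge8$, so $\pm1$ and $\pm2$ are distinct nonzero residues modulo $M/\ell$.

In the circulant case the points of $\mathcal X_\theta$ are sampling points. In the tau case their coordinates are multiples of $\pi/M$ but not of $\pi$. They therefore become sampling points after sign changes, which preserve $f$. In either case the two values of $\theta$ give disjoint sets of sampling points. Choose one that avoids $x^*$, if $x^*$ is present. Then all values of $f$ on $\mathcal X_\theta$ are eigenvalues of $A$.

On the cube $\{0,\dots,\ell-1\}^d$ define

$$W_{kl}=\ell^{-d}\sum_{x\in\mathcal X_\theta}f(x)\,e^{-\mathrm i\langle k-l,x\rangle}.$$

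The eigenvalues of $W$ are the values of $f$ on $\mathcal X_\theta$. Thus $W$ is positive definite, and $H=W^{-1}$ is applied by FFTs and diagonal scalings in $O(\ell^d\log\ell)$ operations.

Only coefficients $a_h$ with $h\equiv k-l$ modulo $\ell$ contribute to $W_{kl}$. For $k,l\in c$ this forces $h=k-l$, so $W_{cc}=T$.

Let $\partial$ be the complement of $c$ in the cube. Block inversion gives the capacitance formula (compare [7])

$$T^{-1}=H_{cc}-H_{c\partial}\,(H_{\partial\partial})^{-1}H_{\partial c}.$$

We compute the values of $f$ and the matrix $(H_{\partial\partial})^{-1}$ once, in $O(\ell^{3d})$ operations. Each of the $J$ systems needs two products with $H$ and one with $(H_{\partial\partial})^{-1}$.

We have $|\partial|\le dg\ell^{d-1}$ and $|\partial|\le\ell^d$. By Lemma 2 and (8), the products with $(H_{\partial\partial})^{-1}$ together cost

$$O\big(Jg\ell^{d-1+d\delta}+\ell^{dK}\big)=O(J\ell^d+\ell^{dK}).$$

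By (11) the total is $O(N\log\ell)=O(N\log2w)$. □
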